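# Heights of Voronoi Subpolytopes from the Tangent Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dimension of a densely sampled manifold can be read from the Voronoi cell of a single sample point. Dey, Giesen, Goswami and Zhao showed this by bounding the heights of a nested sequence of sections of the cell. We give a shorter proof of their theorem with the same constants, allowing manifolds with boundary and of mixed dimensions. One projection bounds the section of the cell by the tangent space. Convexity and a dimension count then give all the heights.

## 1 Introduction.

Many reconstruction algorithms must be told the dimension of the shape behind their input. Dey, Giesen, Goswami and Zhao [4] recover this number from the Voronoi diagram. They attach $d$ *heights* to the cell of a sample point $p\in\mathbb R^d$. Their main result, Theorem 3.1 of [4], says that if $p$ lies on a $k$-manifold, then $k$ of the heights are small and the other $d-k$ are large.

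The difficulty is the upper bound on the small heights, which takes two long steps in [4]. The first extends an angle estimate of Amenta and Bern [2]. For each point of the cell it builds a cone, follows a curve of the manifold to the boundary of the cone, and estimates the angles of a resulting triangle. The second step pairs each long direction of the cell with a nearby normal vector, argues that these normals form a basis, and follows the errors through linear combinations. The case $k=d$ is treated separately.

We know of no other proof of the theorem, but several later works are related. Giesen and Wagner [6] detect dimension from a neighborhood graph instead. For manifolds without boundary, Boissonnat and Ghosh [3] bound the tangent section of a cell, with a larger constant, by estimating the distance from the tangent space to the manifold. That a patch of a manifold projects onto a large part of the tangent space is used in [1, 9]. The closest results of this kind are those of Shewchuk [10] and, for surfaces, Khoury [7]. They show that the part of a closed manifold inside a Voronoi cell projects homeomorphically onto a star-shaped set. To do so they control the tangent space at every point of that part.

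In this paper we use only the tangent space at $p$. We need the projection to cover a slightly shrunken copy of the tangent section of the cell, and we do not need it to be injective. The covering follows by parity, because exactly one point lies above $p$. This replaces the first step of [4]. The second step is replaced by the choice of a single tangent vector, found by a dimension count as in the Courant–Fischer theorem. No normal basis is constructed, and the argument includes the case $k=d$. The easy lower bounds are obtained as in [4]. No lemma of [4] is assumed, and the only tools taken from outside are textbook facts from [8].

## 2 Samples and Voronoi cells.

Let $M\subset\mathbb R^d$ be a disjoint union of finitely many smooth compact manifolds. They may have boundaries, and their dimensions may be any numbers from $1$ to $d$. The definitions in Sections 2.1–2.3 are those of [4].

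### 2.1 Sampling condition.

Take all points whose nearest point in $M$ is not unique. The closure of this set is the *medial axis*. The distance from $y\in M$ to the medial axis is the *local feature size* $f(y)$. As in [4], $f$ is real valued. It is positive and $1$-Lipschitz.

**DEFINITION 2.1.** *Let $\varepsilon/2\le\delta<\varepsilon<1$. A set $P\subset M$ is an $(\varepsilon,\delta)$-sample if $\operatorname{dist}(y,P)\le\varepsilon f(y)$ for all $y\in M$, and $\|p-q\|\ge\delta f(p)$ for all distinct $p,q\in P$.*

Fix such a sample and a point $p\in P$. Let $S$ be the manifold containing $p$, and let $k=\dim S$. We translate and scale so that
$$p=0,\qquad f(p)=1 .$$
The Voronoi cell $V=\{x:\|x\|\le\|x-q\|\text{ for all }q\in P\}$ is closed and convex. It contains the ball of radius $\delta/2$ about $p$.

### 2.2 Tangent polytope.

Let $T$ and $N=T^\perp$ be the tangent and normal spaces of $S$ at $p$, and write $x=x_T+x_N$ accordingly. The section $T\cap V$ is the *tangent polytope*. Let $D=\{n\in N:\|n\|\le1\}$ be the unit normal disk.

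### 2.3 Poles and heights.

**DEFINITION 2.2.** *Put $V^d=V$. For $i=d,\dots,1$, the height of the Voronoi subpolytope $V^i$ is $H^i=\sup\{\|x\|:x\in V^i\}$. If $H^i$ is finite, let $e_i$ be the unit vector toward a farthest point of $V^i$, called its pole. Otherwise let $e_i$ be the unit direction of a ray from $p$ contained in $V^i$. Put $V^{i-1}=V^i\cap e_i^\perp$.*

In the unbounded case, [4] chooses the ray by averaging the directions of the unbounded edges. Any choice works here. The vectors $e_1,\dots,e_d$ are orthonormal, $V^i=V\cap\operatorname{span}(e_1,\dots,e_i)$, and $H^1\le\dots\le H^d$. By convexity,
$$se_i\in V\quad\text{for every real } s \text{ with } 0\le s\le H^i. \tag{2.1}$$

### 2.4 Parity.

A map of odd degree is onto. We recall this standard fact, with its proof, in the form we need. A map is *proper* if preimages of compact sets are compact.

**FACT 2.1.** *Let $X$ be a smooth $k$-manifold without boundary, let $C\subset\mathbb R^k$ be an open convex neighborhood of $0$, and let $g:X\to C$ be smooth and proper. If $g^{-1}(0)$ is a single point, at which the derivative of $g$ is invertible, then $g$ is onto.*

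*Proof.* The set $C\setminus g(X)$ is open because $g$ is proper. If it is nonempty, Sard's theorem gives a point $a$ in it such that $a/\|a\|$ is a regular value of $g/\|g\|$ on $X\setminus g^{-1}(0)$. The preimage of the segment $[0,a]$ is then a compact $1$-manifold with exactly one boundary point, which is impossible [8, §2]. ∎

## 3 Height guarantees.

We work under the same hypothesis as [4].

**ASSUMPTION 3.1.** *The boundaries of the manifolds in $M$ are disjoint from $V$.*

When $\varepsilon<1/2$, we define $\theta\in(0,\pi/2)$ by $\sin\theta=\varepsilon/(1-\varepsilon)$. The proof rests on two properties of the cell:

(i) It contains the unit normal disk.

(ii) Its tangent polytope has radius at most $\tan\theta$.

Property (i) comes from the familiar empty tangent balls; see Federer [5, Theorem 4.8]. For completeness we prove it, using a fixed point device from the theory of Chebyshev sets [11].

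**LEMMA 3.1.** *$D\subset V$, and $\|y_N\|\le\|y\|^2/2$ for every $y\in M$.*

*Proof.* It suffices to show that $\|y-n\|\ge1$ for all $y\in M$ and all unit vectors $n\in N$. Indeed, this gives both $n\in V$ and $y\cdot n\le\|y\|^2/2$.

Let $s\in[0,1]$ be largest with $\operatorname{dist}(sn,M)=s$. Smoothness at $p$ gives $s>0$. Suppose $s<1$, and let $B$ be a closed ball about $c=sn$ of radius $t$, where $0<t<\min(s,1-s)$. It misses both $M$ and the medial axis. So the nearest point $\xi(z)\in M$ is unique for $z\in B$, and it is continuous in $z$ by compactness. Brouwer's fixed point theorem gives $z\in B$ with
$$z=c+t\,\frac{z-\xi(z)}{\|z-\xi(z)\|}.$$
As $B$ misses $M$, the point $c$ lies between $z$ and $\xi(z)$. Hence $\xi(z)=\xi(c)=p$ and $z=(s+t)n$, contrary to the choice of $s$. ∎

**LEMMA 3.2.** *If $\varepsilon<1/2$, then $\|x\|\le\tan\theta$ for every $x\in T\cap V$.*

*Proof.* A point $y$ of the compact set $K=S\cap V$ has $p$ as a nearest sample point, so $\|y\|\le\varepsilon f(y)\le\varepsilon(1+\|y\|)$. With Lemma 3.1 this gives
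$$\|y\|\le\sin\theta,\qquad \|y_N\|\le\tfrac12\sin^2\theta\le1-\cos\theta. \tag{3.1}$$
Shrink the tangent polytope, and take the part of $K$ above it:
$$C=\cos\theta\,(T\cap\operatorname{int}V),\qquad X=\{y\in K: y_T\in C\}.$$
By (3.1) and the convexity of $V$,
$$X\subset\cos\theta\,(\operatorname{int}V)+(1-\cos\theta)D\subset\operatorname{int}V .$$
So $X$ is open in $S$, and by Assumption 3.1 it is a $k$-manifold without boundary.

The projection $g:X\to C$, $g(y)=y_T$, is proper because $K$ is compact. Its derivative at $p$ is the identity. If $g(y)=0$, then $\|y\|=\|y_N\|\le\|y\|^2/2$, which forces $y=p$ since $\|y\|<1$. By Fact 2.1, $g$ is onto.

Now (3.1) shows that all points of $C$ have norm at most $\sin\theta$. Dividing by $\cos\theta$ and taking the closure proves the lemma. ∎

Convexity extends this bound to the whole cell. The result is a linear form of the angle estimate of [2, 4].

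**COROLLARY 3.1.** *If $\varepsilon<1/2$, then $\|x_T\|\le(1+\|x_N\|)\tan\theta$ for every $x\in V$.*

*Proof.* Write $x_N=-rn$ with $r=\|x_N\|$ and $n\in D$. Then $x_T/(1+r)=(x+rn)/(1+r)$ lies in $T\cap V$. ∎

We can now prove the theorem of [4]. Its upper bound is the secant of an angle, times a constant, and we state explicitly that this angle is acute. The proof in [4] uses this tacitly. The expression is infinite when the angle is $\pi/2$ and negative just beyond it.

**THEOREM 3.1.** *Let $P$ be an $(\varepsilon,\delta)$-sample of $M\subset\mathbb R^d$. Let $p\in P$ lie on a manifold of dimension $k$, and suppose Assumption 3.1 holds.*

1. *For $k<i\le d$ we have $H^i\ge f(p)$.*
2. *For $1\le i\le k$ we have $H^i\ge\frac\delta2f(p)$. Moreover, with $\alpha=2\sin^{-1}\frac{\varepsilon}{1-\varepsilon}$,*
$$H^i\le\frac{\varepsilon}{1-\varepsilon}\,\sec\!\Big(\frac\alpha2\big(1+4\sqrt{d-k}\,\big)\Big)f(p)$$
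*whenever the angle in the secant is defined and acute.*

*Proof.* Recall that $f(p)=1$. Every height is at least $\delta/2$, since $V$ contains the ball of that radius. If $i>k$, then $\operatorname{span}(e_1,\dots,e_i)$ and $N$ have dimensions adding up to more than $d$, so they share a unit vector. This vector lies in $V^i$ by Lemma 3.1. Thus $H^i\ge1$.

It remains to bound $H^k$ from above. Put $m=d-k$ and note that $\alpha/2=\theta$. The spaces $\operatorname{span}(e_k,\dots,e_d)$ and $T$ have dimensions adding up to $d+1$, so they share a unit vector $u$. Define $\varphi\in[0,\pi/2]$ by $\cos\varphi=|u\cdot e_k|$.

For $i>k$, part 1 and (2.1) give $e_i\in V$. Hence $|u\cdot e_i|\le\|(e_i)_T\|\le2\tan\theta$ by Corollary 3.1. It follows that $\sin^2\varphi=\sum_{i>k}(u\cdot e_i)^2\le4m\tan^2\theta$, and so
$$\varphi\le\tfrac\pi2\sin\varphi\le\pi\sqrt m\,\tan\theta\le4\sqrt m\,\theta. \tag{3.2}$$
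The last inequality is trivial if $m=0$. Otherwise $\theta<\pi/10$, and $\tan\theta\le4\theta/\pi$ holds on $[0,\pi/4]$.

Let $x=se_k\in V$ with $s\ge0$. Then $\|x_T\|\ge|u\cdot x|=s\cos\varphi$, and therefore $\|x_N\|\le s\sin\varphi$. Corollary 3.1 gives $s\cos\varphi\le(1+s\sin\varphi)\tan\theta$, that is,
$$s\cos(\theta+\varphi)\le\sin\theta .$$
By (3.2), $\theta+\varphi\le\theta(1+4\sqrt m)<\pi/2$. With (2.1) we conclude that
$$H^1\le\dots\le H^k\le\sin\theta\,\sec\big(\theta(1+4\sqrt m)\big). \qquad ∎$$

## 4 Detecting the dimension.

The guarantee for the algorithm DIMENSION of [4] follows as it does there. Let $\varepsilon$ be small in terms of $d$, and put $b=\sin\theta\,\sec\big(\theta(1+4\sqrt{d-1})\big)$. Theorem 3.1 and $\delta\ge\varepsilon/2$ give
$$\frac{H^1}{H^i}\le b\quad\text{for } i>k,\qquad\qquad \frac{H^1}{H^i}\ge\frac{\varepsilon}{4b}\quad\text{for } i\le k .$$
As $\varepsilon\to0$, the first bound tends to $0$ and the second to $1/4$. For any threshold $\rho$ strictly between them, the dimension $k$ is the largest $i$ with $H^1/H^i\ge\rho$.
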